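# METRIC SUBREGULARITY BEYOND POLYHEDRA AND WEAK SHARP MINIMA IN PIECEWISE LINEAR MULTIOBJECTIVE OPTIMIZATION WITH NONPOLYHEDRAL ORDERING CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiobjective problems in Banach spaces in which the graph of the objective is a finite union of generalized polyhedra and the constraint set is a finite union of polyhedra. For every convex ordering cone with nonempty interior, we prove that the weak-Pareto solution set, if nonempty, satisfies a weak sharp minimum inequality whose constant grows at most linearly with the norm of the point. The problem need not be convex, the cone need not be polyhedral, and the solution set may be curved. For the gap residual, we determine exactly when the constant is uniform. For graphs made of ordinary polyhedra and any convex cone, we characterize the bounded weak sharp minimum property for Pareto solutions by a closure condition. The proofs rest on an error bound "up to a dilation" for complements of finite unions of open convex sets. It holds in every Banach space and yields a nonpolyhedral extension of the Zheng–Ng criterion for global metric subregularity.

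**Key words.** metric subregularity, weak sharp minima, multiobjective optimization, ordering cone, reverse convexity

**AMS subject classifications.** 90C26, 90C29, 90C31

## 1. Introduction

Lipschitz error bounds usually require a constraint qualification, and piecewise linear problems are the best known exception. Let $F:X\rightrightarrows Y$ be a multifunction between Banach spaces, and let $\Gamma\subset X$ and $E\subset Y$. Put

$$\Sigma:=F^{-1}(E)\cap\Gamma,\qquad r(x):=d(E,F(x))+d(x,\Gamma),\tag{1.1}$$

where $d(A,A'):=\inf\{\|a-a'\|:a\in A,\ a'\in A'\}$ and $\inf\emptyset=\infty$.

DEFINITION 1.1 (see [18]). *$F$ is globally metrically subregular for $(\Gamma,E)$ if, for some $\tau>0$,*

$$d(x,\Sigma)\le\tau r(x)\tag{1.2}$$

*holds on $X$. It is locally metrically subregular if (1.2) holds on $\{r<\eta\}$ for some $\tau,\eta>0$. It is boundedly metrically subregular if (1.2) holds on each bounded set, with $\tau$ depending on the set.*

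In finite dimensions, Hoffman [6] obtained the global property for linear inequalities, and Robinson [14] obtained the local one for piecewise linear multifunctions. Zheng and Ng [18] treated Banach spaces, with $\mathrm{Gr}(F)$, $\Gamma$, and $E$ finite unions of polyhedra and $\Sigma\ne\emptyset$. They showed that the local and bounded properties always hold, and that the global one is equivalent to

$$\lim_{d(x,\Sigma)\to\infty}r(x)=\infty.\tag{1.3}$$

We read (1.3) as saying that $d(\cdot,\Sigma)$ is bounded on $\{r\le R\}$ for every $R>0$.

Their main application is to the problem

$$C-\min F(x)\quad\text{subject to }x\in\Gamma,\tag{1.4}$$

where $C\subset Y$ is a convex cone. Write $S$ and $V$ for its sets of Pareto solutions and values, and $S_w$ and $V_w$ for the weak-Pareto ones. The problem has the *global (bounded) weak sharp minimum property* for Pareto or weak-Pareto values if $F$ is globally (boundedly) metrically subregular for $(\Gamma,V)$ or $(\Gamma,V_w)$, respectively. Such properties were studied for linear problems by Deng and Yang [3], and for piecewise linear ones by Zheng and Yang [19] and Yang and Yen [16].

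Each weak sharp minimum theorem in [18] assumes that $F(\Gamma)+C$ is convex or that $C$ is polyhedral. These assumptions make the relevant set of optimal values a finite union of polyhedra; see [17], and [12, 20] for later structure theorems. Without them this structure is lost. For instance, if the $2\times2$ symmetric matrices carry the semidefinite order and $F(\Gamma)$ consists of a point and a plane, then $V_w$ can be bounded by a parabola (Example 4.1). Since curved sets can meet tangentially, one might expect Lipschitz bounds to be lost as well.

We show that they survive. Let $\mathrm{Gr}(F)$ be a finite union of generalized polyhedra, let $\Gamma$ be a finite union of polyhedra, and suppose that the solution set in question is nonempty.

(a) For every convex cone $C$ with nonempty interior there is $\tau>0$ such that
$$d(x,S_w)\le\tau(1+\|x\|)\big(d(V_w,F(x)+C)+d(x,\Gamma)\big)\quad\forall x\in X.$$
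The same holds with a smaller residual, the gap residual (Theorem 4.1).

(b) For the gap residual, the factor $1+\|x\|$ can be removed exactly when the corresponding condition (1.3) holds and, for some $\kappa$, one has $\lambda S_w\subset S_w+\kappa|\lambda-1|B_X$ for all $\lambda>0$ (Theorem 4.2).

(c) If $\mathrm{Gr}(F)$ is a finite union of ordinary polyhedra and $C$ is any convex cone, the bounded weak sharp minimum property for Pareto values is equivalent to $\Gamma\cap F^{-1}(\mathrm{cl}\,V)\subset\mathrm{cl}\,S$ (Theorem 4.3).

(d) Among closed convex cones with nonempty interior in finite dimensions, the polyhedral ones are the only ones for which (1.3) always gives the global weak sharp minimum property for weak-Pareto values (Theorem 4.5).

We also obtain an existence theorem without compactness and a finite dimensional upper Lipschitz theorem for Pareto solution maps.

The starting point is that the dominated region is a finite union of convex sets, so optimality is a system of reverse convex constraints. The good behavior of such constraints in $\mathbb R^n$ is known. Bertsekas and Ozdaglar [1] showed that concave inequalities are pseudonormal, and Le Thi, Pham Dinh, and Huynh [9, 10] proved error bounds for concave systems over polyhedral sets. Lemma 3.1 uses concavity in the same spirit. It requires no compactness, and its conclusion, which allows a small dilation of the solution set, is uniform on the whole space. This uniformity leads to the exact global criteria. The use of recession problems in Theorem 4.2 follows an idea of Gowda [5] for piecewise affine functions.

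Section 2 introduces the classes of sets that we use. Section 3 treats metric subregularity, and section 4 treats problem (1.4).

## 2. Preliminaries

All spaces are real Banach spaces, products carry the sum norm, and $B_Z$ is the closed unit ball of $Z$. A cone is a nonempty set $K$ with $\lambda K\subset K$ for all $\lambda\ge0$. A polyhedron is an intersection of finitely many closed half-spaces. A *generalized polyhedron* [2] is the intersection of a polyhedron with a closed affine subspace.

DEFINITION 2.1. *A set $A\subset Z$ is perforated if $Z\setminus A$ is a union of finitely many open convex sets, called holes of $A$.*

Finite intersections, finite unions, and continuous affine preimages of perforated sets are perforated. In particular, every finite union of polyhedra is perforated.

DEFINITION 2.2. *A multifunction $F:X\rightrightarrows Y$ is perforated if*

$$\mathrm{Gr}(F)=\bigcup_{j=1}^k(L_j\cap A_j),\tag{2.1}$$

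*where the $L_j$ are closed affine subspaces and the $A_j$ are perforated subsets of $X\times Y$. It is generalized piecewise linear if the $A_j$ can be taken to be polyhedra. It is piecewise linear if, in addition, every $L_j$ can be taken to be $X\times Y$.*

The last notion is that of [18]. For a single-valued map it forces $\dim Y<\infty$ [20, Proposition 3.1]. The generalized notion includes all bounded linear operators and, in Banach spaces, the piecewise linear maps of [20].

DEFINITION 2.3. *A set $A\subset Z$ is almost conic if there is $\kappa\ge0$ such that*

$$\lambda A\subset A+\kappa|\lambda-1|B_Z\quad\forall\lambda>0.$$

LEMMA 2.1. (i) *Cones and bounded sets are almost conic. So are finite unions, finite sums, and continuous linear images of almost conic sets. A set is almost conic if and only if its closure is.*

(ii) *A nonempty generalized polyhedron $P$ is the sum of a bounded set and its recession cone $P^\infty$, which is a generalized polyhedron (a polyhedron if $P$ is one). In particular, $P$ is almost conic.*

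*Proof.* Part (i) follows from the definition; for closures, increase $\kappa$ by $1$. For (ii), translate $P$ so that $P=\{z\in M:Tz\le c\}$, with $M$ a closed subspace and $T:M\to\mathbb R^n$ continuous and linear. Write $M=\ker T\oplus M'$ with $\dim M'<\infty$. Then $P=\ker T+(P\cap M')$. By [15, Theorem 19.1], $P\cap M'$ is the sum of a polytope and $\{z\in M':Tz\le0\}$. Since $P^\infty=\{z\in M:Tz\le0\}$, the assertion follows. ∎

Pareto optimality produces holes that are not open, and the next lemma deals with them. A related reduction to finitely many affine subspaces is used by Keller and Perles [7] to cover complements of unions of convex sets.

LEMMA 2.2. *Let $\dim Z<\infty$, and let $W_1,\dots,W_m\subset Z$ be arbitrary convex sets. Then the closure of $R:=Z\setminus\bigcup_iW_i$ is perforated.*

*Proof.* For a nonempty index set $J$, put

$$\Omega_J:=\mathrm{int}\bigcup_{i\in J}\mathrm{cl}\,W_i,\qquad Q_J:=\bigcap_{i\in J}\mathrm{cl}\,W_i,$$

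and let $\Omega:=\Omega_{\{1,\dots,m\}}$. Closedness and convexity of the sets $\mathrm{cl}\,W_i$ give, respectively,

$$x\in\Omega_J\ \Longrightarrow\ x\in\Omega_{J'}\ \text{ for }J':=\{i\in J:x\in\mathrm{cl}\,W_i\},\tag{2.2}$$

$$(1-t)Q_J+t\Omega_J\subset\Omega_J\quad(0<t\le1).\tag{2.3}$$

For $x\in\Omega$, choose an inclusion-minimal $J=J(x)$ with $x\in\Omega_J$. We claim that $x$ lies in the relative interior $\mathrm{ri}\,Q_J$. By (2.2), $x\in Q_J$. Given $q\in Q_J$, take $\varepsilon>0$ with $x':=x+\varepsilon(x-q)\in\Omega_J$, and let $J'$ be associated with $x'$ as in (2.2). Since $q\in Q_{J'}$ and $x'\in\Omega_{J'}$, (2.3) gives $x\in\Omega_{J'}$. Hence $J'=J$ and $x'\in Q_J$. Every segment in $Q_J$ ending at $x$ therefore extends beyond $x$, which proves the claim [15, Theorem 6.4].

For each $J$ that occurs as some $J(x)$, choose an open ball $O_J\subset\Omega_J$ centered in $Q_J$, and set

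$$U_J:=\bigcup_{0<t\le1}\big((1-t)Q_J+tO_J\big).$$

This set is open and convex, contains $\mathrm{ri}\,Q_J$, and lies in $\Omega$ by (2.3). Thus $\Omega=\bigcup_JU_J$, and $Z\setminus\Omega$ is perforated.

We finish by induction on $\dim Z$, the case of dimension zero being trivial. Let $x\in R\cap\Omega$. If $Q_{J(x)}$ had nonempty interior, the claim would give $x\in\mathrm{int}\,\mathrm{cl}\,W_i\subset W_i$ for $i\in J(x)$, which is false. Hence $R\cap\Omega$ is covered by finitely many hyperplanes $H_l$. Also $Z\setminus\Omega\subset\mathrm{cl}\,R$. Therefore

$$\mathrm{cl}\,R=(Z\setminus\Omega)\cup\bigcup_l\mathrm{cl}(R\cap H_l).$$

By induction, $\mathrm{cl}(R\cap H_l)$ is perforated relative to $H_l$. It equals the intersection of $H_l$ with its own preimage under an affine projection onto $H_l$, so it is perforated in $Z$. ∎

We use Ekeland's principle [4] in the following form.

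LEMMA 2.3. *Let $\phi\ge0$ be continuous on a Banach space $M$, let $w_0\in M$, and let $\rho>0$. There is $w\in M$ with $\phi(w)+\rho\|w-w_0\|\le\phi(w_0)$ and $\phi(w)\le\phi(w')+\rho\|w'-w\|$ for all $w'\in M$.*

DEFINITION 2.4. *For problem (1.4), let $\Lambda:=F(\Gamma)$ and*

$$V:=\Lambda\setminus\big(\Lambda+(C\setminus\{0\})\big),\qquad S:=\Gamma\cap F^{-1}(V).$$

*If $\mathrm{int}\,C\ne\emptyset$, let $V_w:=\Lambda\setminus(\Lambda+\mathrm{int}\,C)$ and $S_w:=\Gamma\cap F^{-1}(V_w)$.*

## 3. Global metric subregularity for perforated multifunctions

If a point lies in several holes, those holes have a common interior point, and moving away from it reduces the depth in all of them. There are only finitely many subfamilies of holes. After homogenization, the rate of decrease is therefore bounded below on the whole space.

LEMMA 3.1. *Let $L$ be a closed affine subspace of $Z$, and let $U_1,\dots,U_m\subset Z$ be open and convex. Put*

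$$A:=L\setminus\bigcup_iU_i,\qquad\delta(z):=\max_i d(z,Z\setminus U_i).$$

*There is $\rho>0$ such that, for every $z\in L$ with $\delta(z)<\rho$, there are $a\in A$ and $\lambda>0$ with*

$$\|z-\lambda a\|+|\lambda-1|\le\delta(z)/\rho.$$

*Proof.* In $\hat Z:=Z\times\mathbb R$, the linear span $M$ of $L\times\{1\}$ is closed. Define

$$W_i:=\{(\lambda u,\lambda):u\in U_i,\ \lambda>0\},\qquad g_i:=d(\cdot,\hat Z\setminus W_i),\qquad\phi:=\max_ig_i.$$

Each $W_i$ is open and is stable under addition and multiplication by positive scalars. Hence $g_i$ is positively homogeneous, and it is $1$-Lipschitz. Radii add when open balls are added, so

$$g_i(w+w')\ge g_i(w)+g_i(w')\quad\forall w,w'\in W_i.\tag{3.1}$$

For each nonempty index set $I$ with $M\cap\bigcap_{i\in I}W_i\ne\emptyset$, fix a unit vector $p_I$ in this intersection. Choose $\rho>0$ smaller than all of the finitely many positive numbers $g_i(p_I)$, $i\in I$.

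Let $z\in L$ with $\delta(z)<\rho$. Since $(Z\setminus U_i)\times\{1\}$ misses $W_i$, we have $\phi(z,1)\le\delta(z)$. Lemma 2.3 provides $w\in M$ with

$$\rho\|w-(z,1)\|\le\delta(z),\qquad\phi(w)\le\phi(w')+\rho\|w'-w\|\quad\forall w'\in M.\tag{3.2}$$

Suppose that $I:=\{i:w\in W_i\}$ is nonempty. Then $\phi(w)>0$ and $p_I$ is defined. For small $t>0$ and $i\in I$, we have $w-tp_I\in W_i$, so (3.1) yields

$$g_i(w-tp_I)\le g_i(w)-tg_i(p_I)<\phi(w)-\rho t.$$

For $i\notin I$ and small $t>0$, we have $g_i(w-tp_I)\le t<\phi(w)-\rho t$. These inequalities contradict (3.2).

Thus $w=(z',\lambda)$ lies in no $W_i$. By (3.2), $|\lambda-1|<1$, so $\lambda>0$. The point $a:=z'/\lambda$ belongs to $A$ and satisfies the required estimate. ∎

*Remark.* The constant $\rho$ is obtained from finitely many Slater points, one for each intersecting subfamily of holes. This parallels the description of Hoffman constants through subsets of rows in [13].

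In the rest of this section, $\Sigma$ and $r$ are as in (1.1).

THEOREM 3.1. *Let $F$, $\Gamma$, and $E$ be perforated. There is $\eta>0$ such that*

$$\inf_{\lambda>0}\big(|\lambda-1|+d(x,\lambda\Sigma)\big)\le r(x)/\eta\quad\text{whenever }r(x)<\eta.\tag{3.3}$$

*Proof.* Write $\mathrm{Gr}(F)$ as in (2.1). For each $j$, apply Lemma 3.1 to $L_j$ and to the following open convex sets: the holes of $A_j$, the sets $U\times Y$ with $U$ a hole of $\Gamma$, and the sets $X\times U$ with $U$ a hole of $E$. The set $A$ of that lemma is then $L_j\cap A_j\cap(\Gamma\times E)$. Let $\delta_j$ and $\rho_j$ be the corresponding function and constant, and put $\eta:=\min_j\rho_j$.

Let $r(x)<s<\eta$. Choose $y\in F(x)$ with $d(y,E)+d(x,\Gamma)<s$, and choose $j$ with $(x,y)\in L_j\cap A_j$. Then $\delta_j(x,y)<s$. Lemma 3.1 gives $(a,b)\in\mathrm{Gr}(F)\cap(\Gamma\times E)$ and $\lambda>0$ such that

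$$\|x-\lambda a\|+|\lambda-1|\le s/\eta.\tag{3.4}$$

Since $a\in\Sigma$, letting $s\downarrow r(x)$ proves (3.3). ∎

THEOREM 3.2. *Let $F$, $\Gamma$, and $E$ be perforated.*

(i) *$\Sigma\ne\emptyset$ if and only if $\inf_Xr=0$.*

(ii) *If $\Sigma\ne\emptyset$, there is $\tau>0$ such that*

$$d(x,\Sigma)\le\tau(1+\|x\|)\,r(x)\quad\forall x\in X.$$

*In particular, $F$ is boundedly metrically subregular for $(\Gamma,E)$.*

(iii) *If $\Sigma$ is nonempty and almost conic, $F$ is locally metrically subregular for $(\Gamma,E)$.*

(iv) *If $\mathrm{Gr}(F)$, $\Gamma$, and $E$ are cones, $F$ is globally metrically subregular for $(\Gamma,E)$.*

*Proof.* Part (i) follows from (3.3).

For (ii), first let $r(x)<s<\eta/2$, and take $a,\lambda$ as in (3.4). Then $\lambda>1/2$ and

$$\|x-a\|\le\frac{|\lambda-1|\,\|x\|+\|x-\lambda a\|}{\lambda}\le\frac{2s}{\eta}(1+\|x\|).$$

Let $s\downarrow r(x)$. When $r(x)\ge\eta/2$, use instead $d(x,\Sigma)\le(1+d(0,\Sigma))(1+\|x\|)$.

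For (iii), let $\kappa$ be a constant for $\Sigma$ in Definition 2.3. Then $d(x,\Sigma)\le d(x,\lambda\Sigma)+\kappa|\lambda-1|$ for all $\lambda>0$, and (3.3) applies.

In (iv), $\Sigma$ is a cone, so (iii) applies. Both sides of (1.2) are positively homogeneous, so the local inequality extends to $X$. ∎

For example, take $F(x)=(x,\dots,x)$, $\Gamma=X$, and $E=A_1\times\dots\times A_m$. Part (ii) shows that any perforated subsets $A_1,\dots,A_m$ of a Banach space with a common point are boundedly linearly regular.

We now identify the condition that must be added to (1.3) when the data are not polyhedral.

THEOREM 3.3. *Let $F$, $\Gamma$, and $E$ be perforated, with $\Sigma\ne\emptyset$. Suppose that $\mathrm{Gr}(F)$, $\Gamma$, and $E$ are almost conic. Then $F$ is globally metrically subregular for $(\Gamma,E)$ if and only if (1.3) holds and $\Sigma$ is almost conic.*

*Proof.* Let $\kappa$ be a common constant for the three almost conic sets. Suppose that $y\in F(x)$, $u\in\Gamma$, and $v\in E$ satisfy $\|x-u\|+\|y-v\|\le s$. Given $\lambda>0$, choose $(x',y')\in\mathrm{Gr}(F)$, $u'\in\Gamma$, and $v'\in E$ within $\kappa|\lambda-1|$ of $\lambda(x,y)$, $\lambda u$, and $\lambda v$, respectively. Then

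$$\|x'-\lambda x\|\le\kappa|\lambda-1|,\qquad r(x')\le\lambda s+3\kappa|\lambda-1|.\tag{3.5}$$

This construction is available whenever $r(x)<s$, and also with $s=0$ when $x\in\Sigma$.

Assume that (1.2) holds on $X$. Then (1.3) holds. For $x\in\Sigma$, (3.5) gives

$$d(\lambda x,\Sigma)\le\|\lambda x-x'\|+\tau r(x')\le(1+3\tau)\kappa|\lambda-1|.$$

Hence $\Sigma$ is almost conic.

Conversely, assume (1.3), and let $\Sigma$ be almost conic with constant $\kappa'$. By Theorem 3.2(iii), (1.2) holds on $\{r<\eta\}$ for some $\tau,\eta>0$. By (1.3), there is $D>0$ with $d(\cdot,\Sigma)<D$ on $\{r\le1+3\kappa\}$.

Let $\eta\le r(x)<\infty$. Apply (3.5) with $s:=1+r(x)$ and $\lambda:=1/s$. We obtain $\|x'-x/s\|\le\kappa$ and $r(x')\le1+3\kappa$. Hence some $a\in\Sigma$ satisfies $\|x/s-a\|\le D+\kappa$. It follows that

$$d(x,\Sigma)\le\|x-sa\|+\kappa'(s-1)\le(D+\kappa+\kappa')s\le(D+\kappa+\kappa')(1+1/\eta)\,r(x).$$

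Thus (1.2) holds on $X$. ∎

*Remark.* Suppose that $F$ is generalized piecewise linear and that $\Gamma,E$ are finite unions of polyhedra. Then $\Sigma$ is a finite union of projections of generalized polyhedra, so all four sets in Theorem 3.3 are almost conic by Lemma 2.1. We recover [18, Theorems 3.2 and 3.3(i)], now for generalized polyhedral graphs.

## 4. Weak sharp minima

Throughout this section, $F$ is generalized piecewise linear, $\Gamma$ is a finite union of polyhedra, $\Lambda=F(\Gamma)\ne\emptyset$, and $C$ is a convex cone, not necessarily closed or pointed. Projecting the nonempty pieces of $\mathrm{Gr}(F)\cap(\Gamma\times Y)$ to $Y$ and using Lemma 2.1, we obtain

$$\Lambda=\bigcup_{i=1}^m\Lambda_i,\qquad\Lambda_i=D_i+K_i,\tag{4.1}$$

where $\Lambda_i$ is convex, $D_i$ is nonempty and bounded, and $K_i$ is a convex cone. These sets need not be closed.

Suppose first that $\mathrm{int}\,C\ne\emptyset$, and fix $e$ with $e+B_Y\subset C$. For $A\subset Y$, let $N(A):=Y\setminus(A+\mathrm{int}\,C)$. Write $N:=N(\Lambda)$, and define the *gap residual*

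$$r_0(x):=d(N,F(x))+d(x,\Gamma).$$

Its definition does not involve the optimal values. For example, let $Y=\mathbb R^n$ with the maximum norm, let $C=\mathbb R^n_+$, and let $F=(f_1,\dots,f_n)$. On $\Gamma$, $r_0$ is then the familiar merit function $\sup_{z\in\Gamma}\min_i(f_i(x)-f_i(z))$ (cf. [11]).

LEMMA 4.1. *Let $\mathrm{int}\,C\ne\emptyset$.*

(i) *If $A'\subset A+tB_Y$ with $t\ge0$, then $N(A)-te\subset N(A')$.*

(ii) *$N$ is perforated and almost conic, $N-C\subset N$, and $S_w=\Gamma\cap F^{-1}(N)$.*

(iii) *For all $x\in X$,*

$$r_0(x)\le d(V_w,F(x)+C)+d(x,\Gamma)\le d(V_w,F(x))+d(x,\Gamma).\tag{4.2}$$

*Proof.* If $y-te\in A'+\mathrm{int}\,C$, then $y\in A+t(e+B_Y)+\mathrm{int}\,C\subset A+\mathrm{int}\,C$. This proves (i).

The sets $\Lambda_i+\mathrm{int}\,C$ are open and convex, so $N$ is perforated. By (4.1), $\Lambda$ is almost conic, say with constant $\kappa$. Using Definition 2.3 with $1/\lambda$ and multiplying by $\lambda$ gives $\Lambda\subset\lambda\Lambda+\kappa|\lambda-1|B_Y$. Since $N(\lambda\Lambda)=\lambda N$, part (i) yields $\lambda N-\kappa|\lambda-1|e\subset N$. Thus $N$ is almost conic. The other assertions of (ii) follow from $C+\mathrm{int}\,C\subset\mathrm{int}\,C$ and $V_w=\Lambda\cap N$.

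Finally, $V_w-C\subset N$ and $d(V_w,F(x)+C)=d(V_w-C,F(x))$, which gives (iii). ∎

THEOREM 4.1. *Let $\mathrm{int}\,C\ne\emptyset$. Then $S_w\ne\emptyset$ if and only if $F(\Gamma)+\mathrm{int}\,C\ne Y$. In that case there is $\tau>0$ such that*

$$d(x,S_w)\le\tau(1+\|x\|)\,r_0(x)\quad\forall x\in X.\tag{4.3}$$

*Consequently, (1.4) then has the bounded weak sharp minimum property for weak-Pareto values.*

*Proof.* If $S_w\ne\emptyset$, then $N\ne\emptyset$. Conversely, let $N\ne\emptyset$. Since $N$ is closed and differs from $Y$, it contains a boundary point $y$. For each $t>0$ there are $a\in\Lambda$ and $c\in\mathrm{int}\,C$ with $\|a+c-y\|<t$. As $y-c\in N$, we get $d(a,N)<t$. Hence $\inf r_0=0$.

Theorem 3.2(i) and (ii), with $E=N$, now give $S_w\ne\emptyset$ and (4.3). The last assertion follows from (4.2). ∎

*Remark.* The linear growth in (4.3) cannot be improved, even for the larger residuals in (4.2). Indeed, let $X=Y=\Gamma=\mathbb R$, $C=\mathbb R_+$, and $F(x)=\min\{|x|,1\}$. Then $d(x,S_w)=|x|$, while all three residuals equal $\min\{|x|,1\}$.

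Because (4.3) uses the gap residual, it controls arbitrary perturbations of the objective.

COROLLARY 4.1. *Let $\mathrm{int}\,C\ne\emptyset$ and $S_w\ne\emptyset$, and let $\tau$ be as in (4.3). Let $\varepsilon\ge0$, and let $G:X\rightrightarrows Y$ be any multifunction with $G(z)\subset F(z)+\varepsilon B_Y$ and $F(z)\subset G(z)+\varepsilon B_Y$ for all $z\in\Gamma$. Then every weak-Pareto solution $x$ for $G$ on $\Gamma$ satisfies*

$$d(x,S_w)\le\tau(1+\|e\|)(1+\|x\|)\,\varepsilon.$$

*Proof.* Take $y\in G(x)\cap N(G(\Gamma))$. By Lemma 4.1(i), $y-\varepsilon e\in N$. Hence $r_0(x)\le(1+\|e\|)\varepsilon$. ∎

For the global theory we introduce recession data. Let $\mathrm{Gr}(F^\infty)$ and $\Gamma^\infty$ be the unions of the recession cones of the nonempty pieces of $\mathrm{Gr}(F)$ and $\Gamma$, respectively. With $K_i$ as in (4.1), put

$$N^\infty:=N\Big(\bigcup_iK_i\Big),\qquad S^\infty:=\Gamma^\infty\cap(F^\infty)^{-1}(N^\infty).$$

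THEOREM 4.2. *Let $\mathrm{int}\,C\ne\emptyset$ and $S_w\ne\emptyset$. The following are equivalent:*

(a) *there is $\tau>0$ with $d(x,S_w)\le\tau r_0(x)$ for all $x\in X$;*

(b) *$S_w$ is almost conic and $\lim_{d(x,S_w)\to\infty}r_0(x)=\infty$;*

(c) *$S_w$ is almost conic and $\sup_{h\in S^\infty}d(h,S_w)<\infty$.*

*Each implies the global weak sharp minimum property for weak-Pareto values. If $S_w$ is bounded, each is equivalent to $S^\infty=\{0\}$.*

*Proof.* By Lemmas 2.1 and 4.1, Theorem 3.3 applies with $E=N$. This proves that (a) and (b) are equivalent.

By (4.1) and Lemma 4.1(i), $N$ and $N^\infty$ are at finite Hausdorff distance. In particular, $N^\infty$ is nonempty. It is perforated and invariant under positive scalars, so it is a cone. By Lemma 2.1(ii), the pairs $\mathrm{Gr}(F),\mathrm{Gr}(F^\infty)$ and $\Gamma,\Gamma^\infty$ are also at finite Hausdorff distance. Let $\beta$ exceed all three distances, and put

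$$r^\infty(h):=d(N^\infty,F^\infty(h))+d(h,\Gamma^\infty).$$

Given $x$ with $r_0(x)<\infty$, choose $y\in F(x)$, $u\in\Gamma$, and $v\in N$ with $\|x-u\|+\|y-v\|<r_0(x)+\beta$. Approximate $(x,y)$, $u$, and $v$ within $\beta$ by points of the corresponding cones. This produces $h$ with

$$\|x-h\|\le\beta,\qquad r^\infty(h)\le r_0(x)+4\beta.$$

By Theorem 3.2(iv), there is a constant $\tau'$ with $d(\cdot,S^\infty)\le\tau'r^\infty$. Therefore

$$d(x,S_w)\le\beta+\tau'(r_0(x)+4\beta)+\sup_{h'\in S^\infty}d(h',S_w),$$

and (c) implies (b).

Conversely, the same approximation in the other direction shows that every $h\in S^\infty$ lies within $\beta$ of a point $x$ with $r_0(x)\le3\beta$. Thus (b) implies (c).

The weak sharp minimum property follows from (a) and (4.2). Finally, a bounded $S_w$ is almost conic, and the cone $S^\infty$ stays within bounded distance of it exactly when $S^\infty=\{0\}$. ∎

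The requirement that $S_w$ be almost conic cannot be omitted from (b).

EXAMPLE 4.1. Let $Y=\mathbb R^3$ and $C=\{(a,b,c):a,c\ge0,\ b^2\le ac\}$. Put $\Lambda:=\{0\}\cup(\mathbb R^2\times\{1\})$ and $X=\Gamma:=Y\times\mathbb R$. Define $F(y,0)=\{y\}$ for $y\in\Lambda$ and $F(y,1)=\{0\}$ for $y\in Y$, with $F$ empty elsewhere. Then

$$V_w=\{0\}\cup\{(a,b,1):a\le b^2\},\qquad S_w=(V_w\times\{0\})\cup(Y\times\{1\}).$$

Since $d(\cdot,S_w)\le1$ wherever $r_0$ is finite, the limit condition in (b) holds.

For $n\ge2$, let $x_n:=((n^2,n-1,1),0)$. If $|a-n^2|<1/2$ and $|b-n+1|<1/2$, then $b^2<a$. Hence $d(x_n,S_w)\ge1/2$. On the other hand, $(n^2,n-1,(1-1/n)^2)\in N$, so $r_0(x_n)\le2/n$. Thus (a) fails, and so does its local version.

We turn to Pareto solutions, for piecewise linear multifunctions in the sense of [18].

THEOREM 4.3. *Let $F$ be piecewise linear, let $C$ be any convex cone, and let $S\ne\emptyset$. Put $r_1(x):=d(V,F(x))+d(x,\Gamma)$.*

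(i) *There is $\tau>0$ such that*

$$d\big(x,\Gamma\cap F^{-1}(\mathrm{cl}\,V)\big)\le\tau(1+\|x\|)\,r_1(x)\quad\forall x\in X.$$

(ii) *Problem (1.4) has the bounded weak sharp minimum property for Pareto values if and only if*

$$\Gamma\cap F^{-1}(\mathrm{cl}\,V)\subset\mathrm{cl}\,S.\tag{4.4}$$

*In particular, it has this property when $V$ is closed.*

(iii) *Suppose that $V$ is almost conic, for instance bounded. Then the global weak sharp minimum property for Pareto values holds if and only if (4.4) holds, $S$ is almost conic, and $\lim_{d(x,S)\to\infty}r_1(x)=\infty$.*

*Proof.* We first show that $\mathrm{cl}\,V$ is perforated. The polyhedra forming $\mathrm{Gr}(F)$ are described by finitely many functionals $(x_l^*,y_l^*)$. Let $Y_1:=\bigcap_l\ker y_l^*$, and let $\pi:Y\to Y/Y_1$ be the quotient map. The quotient is finite dimensional and $\Lambda+Y_1=\Lambda$. Hence $V=\pi^{-1}(R)$, where

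$$R:=\pi(\Lambda)\setminus\bigcup_i\big(\pi(\Lambda_i)+\pi(C\setminus\{0\})\big).$$

Projections of polyhedra are polyhedra [18, Lemma 2.2], so $\Lambda$ is perforated. The complement $\pi(Y\setminus\Lambda)$ of $\pi(\Lambda)$ is therefore a finite union of convex sets. The set $\pi(C\setminus\{0\})$ equals $\pi(C)$ or $\pi(C)\setminus\{0\}$. It too is a finite union of convex sets, since the nonzero vectors of $Y/Y_1$ form a finite union of open half-spaces. By Lemma 2.2, $\mathrm{cl}\,R$ is perforated. As $\pi$ is continuous and open, $\mathrm{cl}\,V=\pi^{-1}(\mathrm{cl}\,R)$ is perforated.

Now (i) is Theorem 3.2(ii) with $E=\mathrm{cl}\,V$. Let $\Sigma:=\Gamma\cap F^{-1}(\mathrm{cl}\,V)$. Then $S\subset\Sigma$, and $r_1$ vanishes on $\Sigma$. Hence the bounded property implies (4.4). Conversely, (4.4) gives $\mathrm{cl}\,\Sigma=\mathrm{cl}\,S$, so (i) implies the bounded property. This proves (ii).

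In (iii), both sides imply (4.4). Under that condition, $S$ and $\Sigma$ have the same distance function, and one is almost conic exactly when the other is. Theorem 3.3 with $E=\mathrm{cl}\,V$ gives the assertion. ∎

*Remark.* (1) For piecewise linear $F$ and $\mathrm{int}\,C\ne\emptyset$, the set $V_w=\Lambda\cap N$ is perforated. Hence (iii) also holds with $V_w$ and $S_w\neq\emptyset$ in place of $V$ and $S$, and no closure condition is needed. When $V_w$ is not almost conic, Theorem 4.2 gives only a sufficient condition for the global bound with residual $d(V_w,F(x))+d(x,\Gamma)$.

(2) Condition (4.4) can fail. Let $\Gamma=X=\mathbb R$ and $C=\mathbb R^2_+$. Let $F(x)$ be $(x+1,0)$ for $x\le-1$, $(0,0)$ for $-1\le x\le0$, and $(x,-x)$ for $x\ge0$. Then $S=(0,\infty)$, whereas $F^{-1}(\mathrm{cl}\,V)=[-1,\infty)$.

(3) Unlike Theorem 4.1, Theorem 4.3 fails for generalized piecewise linear $F$. Let $T:\ell^2\to\ell^2$ be compact and injective. Take $X=\Gamma=\ell^2\times\mathbb R$, $Y=\ell^2\times\mathbb R^2$, and $C=\{(u,a,b):\|u\|\le\min\{a,b\}\}$. Define

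$$F(u,-1)=(u,-1,0),\qquad F(u,0)=(Tu,0,0),\qquad F(0,s)=(0,s,-s)\quad(s\ge0),$$

with $F$ empty elsewhere. Then $S=(\ell^2\times\{-1\})\cup(\{0\}\times(0,\infty))$, and (4.4) holds. For unit vectors $u$, we have $d((u,0),S)=1$ and $r_1(u,0)\le\|Tu\|$, which can be arbitrarily small.

The method also gives a counterpart of Robinson's theorem [14] for Pareto solution maps. In the next statement, the constraints are incorporated in the domain of $\Phi$.

THEOREM 4.4. *Let $P,X,Y$ be finite dimensional, let $\Phi:P\times X\rightrightarrows Y$ be piecewise linear, and let $C\subset Y$ be any convex cone. Let $\mathcal M(p)$ consist of the pairs $(x,y)$ such that $y\in\Phi(p,x)$ is a Pareto value of $\Phi(p,\cdot)$ on $X$. Let $\overline{\mathcal M}$ have graph $\mathrm{cl}\,\mathrm{Gr}(\mathcal M)$. If $\overline{\mathcal M}(\bar p)\ne\emptyset$, there is $\tau>0$ such that*

$$d(z,\overline{\mathcal M}(\bar p))\le\tau(1+\|z\|)\|p-\bar p\|\quad\forall p\in P,\ z\in\mathcal M(p).$$

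*In particular, if $\mathcal M$ is outer semicontinuous at $\bar p$, the estimate holds with $\mathcal M(\bar p)$ on the left. The same assertions hold for weak-Pareto values when $\mathrm{int}\,C\ne\emptyset$.*

*Proof.* Write $\mathrm{Gr}(\Phi)$ as a finite union of polyhedra $G_j$, and write $C\setminus\{0\}$ as a finite union of convex sets $C_l$. In the weak case, use the single set $\mathrm{int}\,C$ instead. Then $\mathrm{Gr}(\mathcal M)$ is obtained from $\mathrm{Gr}(\Phi)$ by deleting the convex sets

$$\{(p,x,y):\ y-y'\in C_l\text{ for some }(p,x',y')\in G_j\}.$$

By Lemma 2.2, $\mathrm{Gr}(\overline{\mathcal M})$ is perforated. Apply Theorem 3.2(ii) to $\overline{\mathcal M}^{\,-1}$, with constraint set $X\times Y$ and $E=\{\bar p\}$. ∎

Finally, we determine the cones for which the limit criterion of [18, Theorem 4.1(i)] remains valid without convexity of $F(\Gamma)+C$.

THEOREM 4.5. *Let $\dim Y<\infty$, and let $C$ be a closed convex cone with nonempty interior. The following are equivalent:*

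(a) *$C$ is polyhedral;*

(b) *every problem (1.4) with $F$ piecewise linear, $\Gamma$ a polyhedron, $S_w\ne\emptyset$, and*

$$\lim_{d(x,S_w)\to\infty}\big(d(V_w,F(x))+d(x,\Gamma)\big)=\infty\tag{4.5}$$

*has the global weak sharp minimum property for weak-Pareto values.*

*Proof.* If $C$ is polyhedral, then $V_w$ is a finite union of polyhedra [18, Lemma 2.7]. Statement (b) follows from Theorem 3.3 and the remark after it.

Suppose that $C$ is not polyhedral. By a theorem of Klee [8], a closed convex cone in finite dimensions is polyhedral if its cone of feasible directions at every point is closed. Hence there is $v\in C$, necessarily nonzero, such that $\mathbb R_+(C-v)=C+\mathbb Rv$ is not closed. Let $T:=\mathrm{cl}(C+\mathbb Rv)$, and choose $w\in T\setminus(C+\mathbb Rv)$.

Since $\mathrm{int}\,T=\mathrm{int}\,C+\mathbb Rv$, the point $w$ lies on the boundary of $T$. There is therefore a nonzero functional $c^*$ that is nonnegative on $T$ and vanishes at $w$. It also vanishes at $v$ and is positive on $\mathrm{int}\,C$. Choose $q\in\mathrm{int}\,C$ with $\langle c^*,q\rangle=1$, and put

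$$H:=q+\mathbb Rv+\mathbb R_+w,\qquad\Lambda:=\{0\}\cup H.$$

Let $X=\Gamma:=Y\times\mathbb R$. Define $F(y,s):=\{y\}$ on

$$(\Lambda\times\{0\})\cup\{(q+tv,t):t\ge0\},$$

and let $F$ be empty elsewhere. Then $F$ is piecewise linear and $F(\Gamma)=\Lambda$. We have $c^*=1$ on $H$ and $c^*>1$ on $H+\mathrm{int}\,C$, while $q+tv\in\mathrm{int}\,C$ for $t\ge0$. Consequently,

$$V_w=\{0\}\cup(H\setminus\mathrm{int}\,C),\qquad S_w=V_w\times\{0\}.$$

We claim that $f(t):=d(q+tv,V_w)$ satisfies

$$f(t)\to\infty\quad\text{and}\quad f(t)/t\to0\qquad(t\to\infty).\tag{4.6}$$

The open sets $\mathrm{int}\,C-tv$ increase with $t$, and their union $\mathrm{int}\,T$ contains $H$. By compactness, for each $R>0$ they eventually contain $H\cap(q+RB_Y)$. Since $H+tv=H$, we obtain $H\cap(q+tv+RB_Y)\subset\mathrm{int}\,C$ for large $t$. Together with $\|q+tv\|\to\infty$, this proves the first limit.

For $\varepsilon>0$, the choice of $w$ gives $v+\varepsilon w\notin C$. Since $C$ is a closed cone, $q+t(v+\varepsilon w)\in H\setminus C$ for large $t$. Hence $f(t)\le\varepsilon t\|w\|$ for large $t$, which proves the second limit.

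On $\Lambda\times\{0\}$, the residual $d(V_w,F(x))$ equals $d(x,S_w)$. At $x=(q+tv,t)$, the residual is $f(t)$ and the distance to $S_w$ is $t+f(t)$. Elsewhere the residual is infinite. By (4.6), condition (4.5) holds, but the global weak sharp minimum property fails. ∎
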